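\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\title{An elementary proof of the large sample theorem for discretely observed planar random flights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planar random flight changes direction at Poisson times of unknown rate $\lambda$ and is recorded at the instants $i\Delta_n$, $i=0,\dots,n$. De Gregorio (2007) used the theory of Ibragimov and Has'minskii to obtain consistency, asymptotic normality and convergence of all moments for a pseudo-maximum likelihood estimator of $\lambda$, uniformly on compact sets. We give a direct proof, based on a change of variable, one elementary integral and the inequality between arithmetic and geometric means.

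The proof needs neither of the two simplifying hypotheses of that paper: independent increments, and a change of direction in every sampling interval. It only requires that $n$ and $n\Delta_n$ tend to infinity.
\end{abstract}

\section{Introduction}

Motions with finite speed are natural models for cells and animals moving on a surface. In a planar random flight a particle leaves the origin with speed $c$ and chooses a new direction at each event $s_1<s_2<\cdots$ of a Poisson process $N(t)$ of rate $\lambda$. Its position is
\begin{equation}
(X(t),Y(t))=c\int_0^t(\cos\theta_{N(s)},\sin\theta_{N(s)})\,ds,
\end{equation}
where the angles $\theta_0,\theta_1,\dots$ are uniform on $(0,2\pi]$, independent of each other and of $N$. The law of the position was found by Stadje (1987); see also Kolesnik and Orsingher (2005).

Estimation of $\lambda$ from discrete observations was studied on the line by Iacus and Yoshida (2006) and De Gregorio and Iacus (2008), and in the plane by De Gregorio (2007). The main result of the last paper, its Theorem 4.3, gives uniform consistency, asymptotic normality and convergence of moments for a pseudo-maximum likelihood estimator. Its proof goes through differentiability in $\mathbf L_2$, local asymptotic normality and two Hellinger-type estimates, and then applies a general theorem of Ibragimov and Has'minskii (1981). We know of no later proof.

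That theorem treats the increments as independent, and it assumes that every sampling interval almost surely contains a change of direction. For a mesh $\Delta_n$, the latter hypothesis reads
\begin{equation}\label{H}
e^{-\lambda\Delta_n}=0 ,
\end{equation}
which no finite mesh satisfies. We therefore prove a statement that is valid for every mesh and that reduces to De Gregorio's when \eqref{H} is imposed. We also determine exactly how small $e^{-\lambda\Delta_n}$ must be for his conclusions to hold verbatim.

The main idea is that a function of the step lengths is an exact sample of censored exponential variables. The normalized error of the estimator is then a ratio. The numerator has an explicit moment generating function, and the denominator is bounded below by a geometric mean of uniform variables.

Estimation from a censored exponential sample is a classical subject. Deemer and Votaw (1955) give the maximum likelihood estimator and its asymptotic variance. Beyer, Keiding and Simonsen (1974) obtain results on convergence in mean for the equivalent pure death process; we have not compared our argument with their proofs. We claim no priority for limit theorems in that model, and we use none of them. Our contribution is the reduction to it, together with a short argument that is uniform in the censoring level.

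Section 2 identifies the joint law of the step lengths, and Section 3 expresses the estimators through them. Section 4 contains the theorem and its proof. In Section 5 we compare the asymptotic variance with De Gregorio's simulations.

\section{Planar random flights: the law of the step lengths}

The only fact that we borrow about random flights is the formula of Stadje (1987), which is also the starting point of De Gregorio (2007). The distribution of $(X(t),Y(t))$ puts mass $e^{-\lambda t}$ uniformly on the circle of radius $ct$, and inside this circle it has density
\begin{equation}\label{density}
\frac{\lambda}{2\pi c}\,
\frac{\exp\{-\lambda t+\frac{\lambda}{c}\sqrt{c^2t^2-r^2}\}}{\sqrt{c^2t^2-r^2}},
\qquad r=\sqrt{x^2+y^2}<ct .
\end{equation}

Let $\eta_i$ be the distance between the positions at times $(i-1)\Delta_n$ and $i\Delta_n$, and put
\begin{equation}
u_{n,i}=c^2\Delta_n^2-\eta_i^2,\qquad W_i=\Delta_n-\frac1c\sqrt{u_{n,i}} .
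\end{equation}

\begin{lemma}\label{steps}
The variables $\lambda W_1,\dots,\lambda W_n$ are independent, and each is distributed as $\min(\varepsilon,\lambda\Delta_n)$, where $\varepsilon$ is exponential with mean $1$.
\end{lemma}

\noindent{\bf Proof.} Condition on the motion up to time $(i-1)\Delta_n$, including the current direction. The subsequent displacement is that of a fresh flight with this initial direction. Changing the initial direction only rotates the law of the displacement, so the conditional law of its length $\eta_i$ is always the law of $\eta_1$. Hence the $\eta_i$ are independent and identically distributed.

Now take $t=\Delta_n$ in \eqref{density} and set $w=\Delta_n-\frac1c\sqrt{c^2\Delta_n^2-r^2}$. Integrating out the angle leaves
\[
\lambda e^{-\lambda w}\,\frac{r\,dr}{c\sqrt{c^2\Delta_n^2-r^2}}=\lambda e^{-\lambda w}\,dw,
\qquad 0<w<\Delta_n .
\]
The circle gives the remaining mass $e^{-\lambda\Delta_n}$ at $w=\Delta_n$.\hfill$\square$\\

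{\bf Remark 2.1} The lemma also holds if the increments are replaced by $n$ independent copies of $(X(\Delta_n),Y(\Delta_n))$, which is the model of De Gregorio's theorem. Everything below depends only on the $W_i$, and so applies both to that model and to the actual flight.

\section{The estimators}

The speed $c$ is known. Let $n^+$ be the number of indices $i$ with $u_{n,i}>0$, that is, with $W_i<\Delta_n$. The pseudo-maximum likelihood estimator of De Gregorio (2007) is
\begin{equation}\label{hat}
\hat\lambda_n=\frac{cn^+}{cn\Delta_n-\sum_{i=1}^n\sqrt{u_{n,i}}}=\frac{n^+}{\sum_{i=1}^nW_i}.
\end{equation}
By Lemma \ref{steps}, the likelihood of the step lengths is proportional to $\lambda^{n^+}e^{-\lambda\sum W_i}$. Thus $\hat\lambda_n$ is their true maximum likelihood estimator, and their Fisher information is
\begin{equation}\label{fisher}
I_n(\lambda)=\frac{\E_\lambda n^+}{\lambda^2}=\frac{n(1-e^{-\lambda\Delta_n})}{\lambda^2}.
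\end{equation}

Under \eqref{H} we have $n^+=n$ almost surely, and \eqref{hat} and \eqref{fisher} become
\begin{equation}\label{tilde}
\widetilde\lambda_n=\frac{n}{\sum_{i=1}^nW_i},\qquad \widetilde I_n(\lambda)=\frac{n}{\lambda^2}.
\end{equation}
These are the estimator and the normalization in De Gregorio's Theorem 4.3.

\section{Large sample properties}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent exponential variables with mean $1$. For $a\in(0,\infty]$, which may depend on $n$, put $p=1-e^{-a}$, $m=np$ and
\[
D=\sum_{i=1}^n\mathbf 1_{\{\varepsilon_i<a\}},\qquad
S=\sum_{i=1}^n\min(\varepsilon_i,a),\qquad
M_n=\frac{D-S}{\sqrt m},\qquad A_n=\frac Sm .
\]
The value $a=\infty$ is allowed so that the formal case \eqref{H} is covered. Throughout, $\xi$ is a standard normal variable.

Besides the inequalities of Chebyshev and Cauchy--Schwarz and Slutsky's lemma, we use two textbook facts (Billingsley (1995), Sections 30 and 25). If $\E e^{tZ_n}\to e^{t^2/2}$ for all real $t$, then $Z_n\overset d\to\xi$. If $Z_n\overset d\to\xi$ and $\limsup\E|Z_n|^k<\infty$, then $\E|Z_n|^\gamma\to\E|\xi|^\gamma$ for $0<\gamma<k$.

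\begin{lemma}\label{key}
Suppose that $m\to\infty$ as $n\to\infty$. Then
\begin{itemize}
\item[i)] $\E e^{tM_n}\to e^{t^2/2}$ for every real $t$;
\item[ii)] $A_n\to1$ in probability;
\item[iii)] $\limsup\E A_n^{-k}\le e^k$ for every $k>0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} $i)$ For $s>-1$ let $J(s)=\int_0^ae^{-(1+s)x}dx$, so that $e^{-(1+s)a}=1-(1+s)J(s)$. Splitting according to whether $\varepsilon_i<a$ gives
\begin{equation}\label{mgf}
\E e^{s(D-S)}=\left(e^sJ(s)+e^{-(1+s)a}\right)^n=\bigl(1+(e^s-1-s)J(s)\bigr)^n .
\end{equation}
The function $J(s)$ is nonincreasing, $(1+s)J(s)$ is nondecreasing, and both equal $p$ at $s=0$. So $J(s)$ lies between $p$ and $p/(1+s)$. For $s=t/\sqrt m$ it follows that $n(e^s-1-s)J(s)\to t^2/2$, and \eqref{mgf} tends to $e^{t^2/2}$.

$ii)$ We have $A_n=D/m-M_n/\sqrt m$. The binomial variable $D$ has mean $m$ and variance at most $m$, so $D/m\to1$ in probability. By $i)$, $M_n/\sqrt m\to0$ in probability.

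$iii)$ The variables $U_i=1-e^{-\varepsilon_i}$ are independent and uniform on $(0,1)$. Since $x\ge1-e^{-x}$, we have $\min(\varepsilon_i,a)\ge\min(U_i,p)\ge pU_i$. Therefore
\[
A_n\ge\frac1n\sum_{i=1}^nU_i\ge\prod_{i=1}^nU_i^{1/n},
\]
and for $n>k$ we get $\E A_n^{-k}\le(\E U_1^{-k/n})^n=(1-k/n)^{-n}\to e^k$.\hfill$\square$\\

Identity \eqref{mgf} is an elementary counterpart of the exponential martingale of a counting process, and bounding inverse moments through a geometric mean is a standard device.

We can now prove the main result. As usual, $Z_n\overset d\to\xi$ uniformly on $K$ means that $\sup_{\lambda\in K}|\E_\lambda g(Z_n)-\E g(\xi)|\to0$ for every bounded continuous $g$.

\begin{theorem}\label{main}
Let $K\subset(0,\infty)$ be compact, and let $n\to\infty$ with $n\Delta_n\to\infty$; in particular, $\Delta_n$ may be fixed. Then, uniformly in $\lambda\in K$:
\begin{itemize}
\item $\hat\lambda_n\to\lambda$ in probability;
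\item $\sqrt{I_n(\lambda)}\,(\hat\lambda_n-\lambda)\overset d\to\xi$;
\item $\E_\lambda\bigl|\sqrt{I_n(\lambda)}\,(\hat\lambda_n-\lambda)\bigr|^\gamma\to\E|\xi|^\gamma$ for every $\gamma>0$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} Uniform convergence on $K$ is the same as convergence along every sequence $\lambda=\lambda_n\in K$. Fix such a sequence and take $a=\lambda\Delta_n$. From $e^{-a}\le1/(1+a)$ we get $1/m\le1/n+1/(\lambda n\Delta_n)\to0$, so Lemma \ref{key} applies.

By Lemma \ref{steps} we may identify $(n^+,\lambda\sum W_i)$ with $(D,S)$, and then
\begin{equation}\label{ratio}
Z_n:=\sqrt{I_n(\lambda)}\,(\hat\lambda_n-\lambda)=\sqrt m\left(\frac DS-1\right)=\frac{M_n}{A_n}.
\end{equation}
Parts $i)$ and $ii)$ and Slutsky's lemma give $Z_n\overset d\to\xi$. Hence $\hat\lambda_n-\lambda=\lambda Z_n/\sqrt m\to0$ in probability. Finally, for every integer $k\ge1$,
\[
\bigl(\E|Z_n|^k\bigr)^2\le\E M_n^{2k}\;\E A_n^{-2k}\le(2k)!\;\E\bigl(e^{M_n}+e^{-M_n}\bigr)\;\E A_n^{-2k}.
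\]
The right-hand side is bounded for large $n$ by $i)$ and $iii)$, so all absolute moments converge.\hfill$\square$\\

Under \eqref{H} we have $\hat\lambda_n=\widetilde\lambda_n$ and $I_n=\widetilde I_n$, so Theorem \ref{main} contains all three assertions of De Gregorio's Theorem 4.3. This completes the new proof. The next result shows when those assertions hold for $\widetilde\lambda_n$ with a finite mesh.

\begin{theorem}\label{second}
In the setting of Theorem \ref{main}, the three conclusions hold with $\widetilde\lambda_n,\widetilde I_n$ in place of $\hat\lambda_n,I_n$ if and only if
\begin{equation}\label{sharp}
\sqrt n\,\sup_{\lambda\in K}e^{-\lambda\Delta_n}\to0 .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Again fix a sequence $\lambda=\lambda_n\in K$. Put $q=1-p$ and $B_n=(n-D)/\sqrt n\ge0$. This variable has mean $\sqrt n\,q$ and variance $pq$, and
\begin{equation}\label{ratio2}
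\widetilde Z_n:=\sqrt{\widetilde I_n(\lambda)}\,(\widetilde\lambda_n-\lambda)=\frac{\sqrt p\,M_n+B_n}{pA_n}.
\end{equation}

Suppose that $\sqrt n\,q\to0$. Then $p\to1$ and $B_n\to0$ in probability. All moments of $B_n$ are bounded, because
\[
\E e^{B_n}=\bigl(1+q(e^{1/\sqrt n}-1)\bigr)^n\le e^{2\sqrt n\,q}.
\]
The argument following \eqref{ratio} therefore applies to \eqref{ratio2}.

Conversely, suppose that $\widetilde Z_n\overset d\to\xi$. Then $B_n=pA_n\widetilde Z_n-\sqrt p\,M_n$ is bounded in probability. Its variance is at most $1/4$, so its mean $\sqrt n\,q$ is bounded. Thus $q\to0$, and $B_n-\sqrt n\,q\to0$ in probability. Now \eqref{ratio2} gives $\widetilde Z_n-\sqrt n\,q\overset d\to\xi$, which forces $\sqrt n\,q\to0$.\hfill$\square$\\

{\bf Remark 4.1} For a fixed finite mesh $\Delta$, we have $\widetilde\lambda_n=\lambda/(pA_n)\to\lambda/(1-e^{-\lambda\Delta})$ in probability, so $\widetilde\lambda_n$ is inconsistent. Reading \eqref{H} as conditioning on $n^+=n$ does not help, since the limit is then $\lambda/\E(\varepsilon\mid\varepsilon<\lambda\Delta)>\lambda$. At a fixed mesh one must therefore keep $n^+$ in the numerator, as in Theorem \ref{main}.\\

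{\bf Remark 4.2} If $\Delta_n\to0$ and $n\Delta_n\to\infty$, then $I_n(\lambda)\sim n\Delta_n/\lambda$. Theorem \ref{main} then gives $\sqrt{n\Delta_n}(\hat\lambda_n-\lambda)\overset d\to N(0,\lambda)$ with all moments, so the same proof covers the high frequency scheme of De Gregorio (2007).\\

{\bf Remark 4.3} Taking $\gamma=2$, for $0<\delta<\lambda_0$ we obtain
\[
\lim_{n\to\infty}\ \sup_{|\lambda-\lambda_0|\le\delta}I_n(\lambda)\,\E_\lambda(\hat\lambda_n-\lambda)^2=1,
\]
which is the efficiency relation that De Gregorio deduces from his theorem. Here $I_n$ is the information in the step lengths. The angles between successive steps of the actual flight may carry more, and we make no claim about them.

\section{Comparison with the Monte Carlo results}

Theorem \ref{main} predicts a root mean square error close to $I_n(\lambda)^{-1/2}$. The table compares this value with the errors reported in Table 1 of De Gregorio (2007), where $c=1$ and $n\Delta_n=500$. We have run no new simulations, and the comparison plays no part in the proofs.

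\begin{center}
\begin{tabular}{c|cc|cc}
\hline
 & \multicolumn{2}{c|}{$n=200$} & \multicolumn{2}{c}{$n=1000$}\\
$\lambda$ & reported & $I_n(\lambda)^{-1/2}$ & reported & $I_n(\lambda)^{-1/2}$\\
\hline
0.1 & 0.015 & 0.0150 & 0.014 & 0.0143\\
0.5 & 0.042 & 0.0419 & 0.033 & 0.0336\\
1.0 & 0.073 & 0.0738 & 0.050 & 0.0504\\
2.0 & 0.141 & 0.1419 & 0.080 & 0.0795\\
\hline
\end{tabular}
\end{center}

\end{document}
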